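\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\up}{{\uparrow}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Pareto Fronts on Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the Pareto optimal energy vectors of the cuts of a hierarchy, when
several energies take arbitrary values on the classes and are composed by
supremum. For three energies, $n$ classes and height $\ell$, with
$16\le\ell\le n$, the worst case is $n\,2^{\sqrt{2\log_2\ell}}$, up to a
factor $O(\sqrt{\log\ell})$ in either direction. For any fixed number $k\ge2$
of energies and unrestricted height, it is $n^{\lfloor k/2\rfloor+o(1)}$.
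\end{abstract}

\section{Introduction}

J.\ Serra and B.R.\ Kiran \cite{SK12} showed that the method of L.\ Guigues
\cite{GCL06} for finding a best cut in a hierarchy does not need additive
energies. It applies to all $h$-increasing energies, and in particular to
those composed by supremum. When the energy is moreover climbing, the best
cuts for all values of its parameter are nested. A hierarchy with $n$ classes
then has at most $n$ of them.

The conclusion of \cite{SK12} asks for an extension to vector data. The
natural attempt is to take one energy per channel and to add them with
weights. Section 3.5 of \cite{SK12} states that such sums remain
$h$-increasing, but for suprema this is false (Section \ref{reminder} below).
To be ready for all weights one may have to keep the whole \emph{front}, that
is, all the energy vectors of cuts which are minimal coordinatewise. Two
problems arise:
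\begin{enumerate}
\item for three channels, as in a colour image, does the front still have
linear size, and if not, how large can it be?
\item how does its size grow with the number $k$ of channels?
\end{enumerate}

In multicriteria optimization, energies composed by supremum are called
bottleneck objectives. Each takes at most $n$ values, so the front has at most
$n^{k-1}$ points; see \cite{GKR12}, and \cite{BJV13} for bounds of this kind.
This settles $k=2$, and products of two-channel examples give the order
$n^{\lfloor k/2\rfloor}$. We know of no sharper bound for the cuts of a
hierarchy. For three channels this leaves the range from $n$ to $n^2$.

Our main result, Theorem \ref{lower}, is an example. For $16\le\ell\le n$, it
gives a hierarchy with at most $n$ classes and height at most $\ell$, and
three energies composed by supremum, whose front has
\[
\Omega\Bigl(n\,2^{\sqrt{2\log\ell}}\big/\sqrt{\log\ell}\Bigr)
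\]
points. (Logarithms are to base 2.) For $\ell=n$ this exceeds $n$ times every
fixed power of $\log n$. Theorem \ref{upper} shows that the example is optimal
within a factor $O(\log\ell)$, so the constant in the exponent is exact.
Theorem \ref{general} treats the second problem. For fixed $k\ge2$ it lowers
the bound $n^{k-1}$ to $n^{\lfloor k/2\rfloor}2^{O(\sqrt{\log\ell})}$, and
shows that a factor of this form is needed when $k$ is odd. In Section
\ref{variance} the examples are realized by the colour variances of a signal,
starting from an over-segmentation.

Several tools are borrowed. The construction alternates the making of many
close copies with a doubling step. This scheme, and the choice of its
parameters, follow the constructions of halving lines by G.\ T\'oth
\cite{Tot01} and G.\ Nivasch \cite{Niv08}; the latter has the same order of
growth. A plain union of $L$ orthants has complexity
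$O(L^{\lfloor k/2\rfloor})$ \cite{BSTY98,KLV15}, and in three dimensions its
complement has at most $2L+1$ maximal points \cite{DK15}. We have to deal with
unions and intersections nested to any depth. The sliding of vertices along
edges in Section \ref{many} is a classical device for arrangements
\cite{SA95}.

\section{Cuts and suprema (reminder)}\label{reminder}

A hierarchy $H$ is a finite increasing chain of partitions of a set $E$, which
ends with $\{E\}$. Its distinct classes form a rooted tree, in which every
inner node has at least two sons. The leaves are the classes of the finest
partition. They may be taken to be single points, except in Section
\ref{variance}. The \emph{height} is the largest number of strict ancestors of
a class. A \emph{cut} is a partition of $E$ into classes of $H$.

Give each class $S$ a vector
$\omega(S)=(\omega_1(S),\dots,\omega_k(S))\in\mathbb{R}_+^k$. For a set $\pi$
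of disjoint classes, put
\[
\omega(\pi)=\bigvee_{S\in\pi}\omega(S),
\]
where suprema and inequalities between vectors are coordinatewise. Each
$\omega_i$ is $h$-increasing: if $\pi_1$ and $\pi_2$ have the same support,
which is disjoint from that of $\pi_0$, then
$\omega_i(\pi_1)\le\omega_i(\pi_2)$ implies
$\omega_i(\pi_1\sqcup\pi_0)\le\omega_i(\pi_2\sqcup\pi_0)$.

The sum $\omega_1+\omega_2$ need not have this property. Let $\pi_1$ be one
class, of vector $(2,0)$. Let $\pi_2$ consist of its sons and $\pi_0$ of a
disjoint class, all of vector $(0,3)$. The sums are $2$ and $3$ before $\pi_0$
is added, and $5$ and $3$ afterwards.

\section{The front of a hierarchy}

\subsection{Fronts and weighted sums}

\begin{definition}
The \emph{front} of $(H,\omega)$ is the set of minimal elements of
$\{\omega(\pi):\pi\text{ a cut of }H\}$. We denote by $\Phi_k(n,\ell)$ the
largest size of a front, for $k$ energies composed by supremum on a hierarchy
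with at most $n$ classes and height at most $\ell$.
\end{definition}

The size of the front does not change under a strictly increasing
transformation of the values. We may therefore suppose that they are integers.
The next statement uses an exponential change of scale, as in \cite{BS98}.

\begin{proposition}\label{weights}
Call a list of cuts \emph{complete} if it contains a minimum cut of
$\sum_i\lambda_i\omega_i$ for every choice of positive weights $\lambda_i$.
Then $\Phi_k(n,\ell)$ is the worst-case length of a shortest complete list.
\end{proposition}

\begin{proof}
One cut for each point of the front gives a complete list. Conversely, start
from integer values and replace each value $a$ by $(k+1)^a$. Given a point $p$
of the original front, take $\lambda_i=(k+1)^{-p_i}$. The cuts of original
vector $p$ have weighted energy $k$. The vector of any other cut exceeds $p$
in some coordinate, so its weighted energy is at least $k+1$. A complete list
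must thus represent every point of the front.
\end{proof}

\subsection{Admissible bounds}

A \emph{labelled tree} $X$ is a finite rooted tree whose nodes $S$ carry
vectors $v(S)\in\Z^k$. Nodes with a single son are allowed, and $|X|$ is the
number of nodes. Write $e_i$ for the unit vectors, $\one$ for their sum, and
$\up u=\{p\in\Z^k:p\ge u\}$ for the orthant of apex $u$.

\begin{definition}
A point $p\in\Z^k$ is \emph{admissible} for $X$ if every path from the root to
a leaf contains a node $S$ with $v(S)\le p$. The admissible points form an
up-set $A(X)$. Its complement, a down-set, is denoted by $D(X)$.
\end{definition}

If the root has label $v$ and its sons carry the subtrees $Y_1,\dots,Y_g$,
$g\ge1$, then
\begin{equation}\label{rec}
A(X)=\up v\ \cup\ \bigl(A(Y_1)\cap\dots\cap A(Y_g)\bigr).
\end{equation}
Hence $A(X)$ is a finite union of orthants whose apexes are suprema of labels.
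For a hierarchy labelled by $\omega$, a point $p$ is admissible exactly when
some cut has $\omega(\pi)\le p$: take the highest classes with
$\omega(S)\le p$. So the front is the set of minimal points of $A(H)$.

Conversely, every labelled tree yields a hierarchy. Translate the labels to
make them non-negative, and give each node that has a single son a second one,
a leaf of label $0$. By (\ref{rec}) the new leaves do not change $A(X)$. The
height is the same, and the number of nodes is at most doubled.

\subsection{Minimal and maximal points in three dimensions}

It will be easier to count the maximal points of $D(X)$ than the minimal
points of $A(X)$. In three dimensions the two counts are comparable. This is
essentially known \cite{DK15}; we prove the form that we need.

A \emph{box} $Q\subset\Z^3$ is a product of three finite intervals. Given a
union $U$ of orthants, call a line parallel to $e_i$ \emph{critical} if it
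contains a point $p\in Q\setminus U$ such that $p+e_j\notin Q\setminus U$ for
both indices $j\ne i$.

\begin{proposition}\label{planar}
If $U$ is a union of $L$ orthants, there are at most $2L+1$ critical lines in
each direction. Consequently, if an up-set of $Q$ has $\mu$ minimal points and
its complement in $Q$ has $M$ maximal points, then $M\le2\mu+1$ and
$\mu\le2M+1$.
\end{proposition}

\begin{proof}
A critical line parallel to $e_1$ corresponds to a maximal point of some
section $p_1=\text{const}$ of $Q\setminus U$. As $p_1$ increases, these
sections are obtained from a rectangle by removing at most $L$ quadrants,
which we remove one at a time. The rectangle has one maximal point. When the
quadrant of apex $(u_2,u_3)$ is removed, any new maximal point has $p_2=u_2-1$
or $p_3=u_3-1$, and there is at most one of each kind. This proves the first
statement.

An up-set with $\mu$ minimal points is the trace on $Q$ of $\mu$ orthants. The
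maximal points of its complement lie on distinct critical lines parallel to
$e_1$, so $M\le2\mu+1$. Reversing the order of $Q$ gives the other inequality.
\end{proof}

\section{A large front for three energies}

\subsection{Copying and doubling}

We place slightly shifted copies of a tree under a common father. Each maximal
point then becomes a short row of maximal points, in the direction $(1,1,-1)$.
A single further ancestor can double a whole row, whatever its length.

\begin{proposition}\label{double}
Let $X$ be a labelled tree with labels in $\Z^3$, let $\mathcal M$ be a set of
$M\ge1$ maximal points of $D(X)$, and let $g\ge1$ be an integer.
\begin{enumerate}
\item There is a tree $X'$ with $g|X|+1$ nodes, and of height one more than
$X$, such that $D(X')$ has at least $gM$ maximal points.
\item There is a tree $X''$ with $g|X|+M$ nodes such that $D(X'')$ has at
least $2gM$ maximal points.
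\end{enumerate}
\end{proposition}

\begin{proof}
Put $K=2g+1$ and $d=(1,1,-1)$. For $1\le s\le g$, let $X_s$ be the copy of $X$
in which each label $v$ is replaced by $Kv+sd$. Then $p\in D(X_s)$ if and only
if $\lfloor(p-sd)/K\rfloor\in D(X)$. Put $D^*=\bigcup_sD(X_s)$.

For $q\in\mathcal M$, let $c(q)=Kq+(K-1)\one$. The cubes $c(q)+[-g,g]^3$ are
pairwise disjoint. Take $z\in\{-g,\dots,g+1\}^3$. The coordinates of $w=z-sd$
lie between $-(K-1)$ and $K$. Hence the $i$-th coordinate of
$\lfloor(c(q)+w)/K\rfloor$ is $q_i$ if $w_i\le0$, and $q_i+1$ otherwise. Since
$q$ is maximal in $D(X)$, we have $c(q)+z\in D(X_s)$ exactly when $z\le sd$.
Thus, for such $z$,
\begin{equation}\label{local}
c(q)+z\in D^*\iff
\max(z_1,z_2)\le s\le-z_3\ \text{ for some }s\in\{1,\dots,g\}.
\end{equation}

1. By (\ref{local}), the $gM$ points $c(q)+sd$ are maximal in $D^*$. Place the
copies under a new root whose orthant contains none of these points. They
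remain maximal, by (\ref{rec}).

2. Take a path of $M$ new nodes, with the labels
\[
u(q)=c(q)+(1,1,-g),\qquad q\in\mathcal M,
\]
and attach the $g$ copies to its lowest node. By (\ref{rec}),
\[
D(X'')=D^*\setminus\bigcup_{q\in\mathcal M}\up u(q).
\]
We claim that the $2gM$ distinct points
\begin{equation}\label{newpoints}
c(q)+(0,s,-s),\qquad c(q)+(s,0,-s)\qquad(q\in\mathcal M,\ 1\le s\le g)
\end{equation}
are maximal in $D(X'')$. The two kinds are symmetric, so let
$p=c(q)+(0,s,-s)$.

The point $p$ lies in $D^*$ by (\ref{local}). It lies outside $\up u(q)$
because of its first coordinate. If $q'\in\mathcal M$ differs from $q$, then
$q'_i\ge q_i+1$ for some $i$, and
$u(q')_i\ge c(q)_i+K-g>c(q)_i+g\ge p_i$. Hence $p\in D(X'')$. Finally,
$p+e_1\in\up u(q)$, while $p+e_2$ and $p+e_3$ lie outside $D^*$ by
(\ref{local}).
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{lower}
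There is an absolute constant $c>0$ such that, for $16\le\ell\le n$,
\[
\Phi_3(n,\ell)\ \ge\ c\,n\,\frac{2^{\sqrt{2\log\ell}}}{\sqrt{\log\ell}}.
\]
\end{theorem}

\begin{proof}
Start from a path of three nodes, with labels $e_1,e_2,e_3$. The origin is a
maximal inadmissible point, so put $n_0=3$ and $M_0=1$. Fix $t\ge1$, and apply
part 2 of Proposition \ref{double} with $g_j=t2^j$, for $j=0,\dots,t-1$. The
numbers of nodes and of selected maximal points satisfy
\[
n_{j+1}=g_jn_j+M_j,\qquad M_{j+1}=2g_jM_j,\qquad
\frac{2^{j+1}n_{j+1}}{M_{j+1}}=\frac{2^jn_j}{M_j}+\frac1t.
\]
Therefore $2^tn_t/M_t=4$ and $M_t=t^t2^{t(t+1)/2}$. We obtain a tree with
\[
\nu(t)=4\,t^t\,2^{t(t-1)/2}
\]
nodes and at least $2^t\nu(t)/4$ maximal inadmissible points.

Since $4\nu(1)=16\le\ell$, there is a largest $t$ with $4\nu(t)\le\ell$. Put
$x=\sqrt{2\log\ell}$ and $\tau=t+1$. From $\log\ell\ge t(t-1)/2$ we get
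$\tau\le x+2\le2x$. From $\ell<4\nu(\tau)$ we get
\[
x^2<8+2\tau\log\tau+\tau^2\le(\tau+\log\tau+2)^2.
\]
It follows that $t\ge x-\log x-4$, that is, $2^t\ge2^x/(16x)$.

Now apply part 1 of Proposition \ref{double} with
$g=\lfloor n/(4\nu(t))\rfloor\ge n/(8\nu(t))$. The new tree has at most
$n/4+1\le n/2$ nodes and height at most $\nu(t)\le\ell$. It has a set of
$M\ge\max(2,\,n2^t/32)$ maximal inadmissible points. Apply Proposition
\ref{planar} in a box which contains these points and all labels. We find at
least $(M-1)/2\ge M/4$ minimal admissible points. The associated hierarchy has
at most $n$ classes, height at most $\ell$, and a front of size at least
$n2^x/(2048\,x)$.
\end{proof}

\subsection{A small example}

Take $t=3$, and measure coordinates from $c(0)$. At the first step, the three
copies produce the row
\[
(1,1,-1),\quad(2,2,-2),\quad(3,3,-3).
\]
Their father has label $(1,1,-3)$, so it makes these three points admissible.
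Each of them leaves two maximal points behind, one on the plane $p_1=0$ and
one on the plane $p_2=0$. The three steps give the following counts.
\begin{center}
\begin{tabular}{l|rrrr}
step & 0 & 1 & 2 & 3\\ \hline
copies & & 3 & 6 & 12\\
nodes & 3 & 10 & 66 & 864\\
selected maximal points & 1 & 6 & 72 & 1728
\end{tabular}
\end{center}

\section{Near optimality of the construction}

\subsection{Ancestors can do little more than double}

The factor 2 in Proposition \ref{double} is the best possible, apart from a
term proportional to the number of ancestors. Write $M(D)$ for the number of
maximal points of $D$.

\begin{proposition}\label{atmostdouble}
Let $D$ be a down-set of a box $Q\subset\Z^3$, and let $U$ be a union of $L$
orthants. Then
\[
M(D\setminus U)\le2M(D)+7L+3.
\]
\end{proposition}

\begin{proof}
Let $p$ be maximal in $D\setminus U$. Call the direction $i$ \emph{closed} at
$p$ if $p+e_i\notin D$. If $i$ is not closed, then $p+e_i\in U$. So if two
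directions are not closed, $p$ lies on a critical line of $U$. A line parallel
to an axis carries at most one maximal point, and Proposition \ref{planar}
bounds the number of these points by $6L+3$.

For every other $p$, choose a direction $i$ such that the two other directions
are closed. Move from $p$ in the direction $e_i$ as far as possible inside
$D$, and send $p$ to the point $q$ thus reached. Since $D$ is a down-set, the
closed directions stay closed, so $q$ is maximal in $D$. Each $q$ receives at
most one point from each direction. Call $q$ \emph{triple} if it receives
three. It remains to show that there are at most $L$ triple points.

A triple point $q$ lies in $U$, since otherwise it could receive only itself.
Suppose that two distinct triple points $q,q'$ lie in the same orthant $\up u$
of $U$. One of them is at least as large as the other in two coordinates. They
cannot agree in both, because they are incomparable. After renaming, we may
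thus assume
\[
q_1>q'_1,\qquad q_2\ge q'_2.
\]
Let $p'=(q'_1,q'_2,z)$ be the point sent to $q'$ in the direction $e_3$. As
$q'\in\up u$ and $p'\notin\up u$, we have $z<u_3\le q_3$. Then $p'+e_1\le q$,
so $p'+e_1\in D$. But direction 1 is closed at $p'$, a contradiction. Hence
each of the $L$ orthants contains at most one triple point.
\end{proof}

\subsection{Splitting a tree}

The following partition of a tree is of a standard kind, see \cite{Fre85}. Its
use here is that each piece depends on the rest of the tree only through a
plain union of orthants. It holds for every $k$.

\begin{proposition}\label{split}
Let $X$ be a labelled tree and $m\ge1$ an integer. There are $b\le|X|/m+1$
connected subtrees $X_1,\dots,X_b$, with $|X_i|\le2m$ and
$\sum_i|X_i|\le(1+1/m)|X|$, such that
\begin{equation}\label{pieces}
A(X)=\bigcap_{i=1}^b\bigl(A(X_i)\cup U_i\bigr).
\end{equation}
Here $U_i$ is the union of the orthants $\up v(S)$ over the strict ancestors
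$S$ of the root of $X_i$.
\end{proposition}

\begin{proof}
As long as the remaining tree has at least $m$ edges, take a lowest node $S$
with at least $m$ edges below it. Each branch issued from $S$ has at most $m$
edges. Collect branches until they have between $m$ and $2m-1$ edges in all.
Together with $S$ they form a piece. Remove these branches, and keep $S$. What
remains at the end is the last piece.

The pieces partition the $|X|-1$ edges. So their number $b$ is at most
$|X|/m+1$, and they have $|X|-1+b$ nodes in all. In each piece, keep only the
nodes on the paths from its root to the leaves of $X$ that it contains.
Discard the pieces that contain no leaf of $X$. The paths from the root of $X$
to its leaves are now exactly the paths from the root of a piece to one of its
leaves, preceded by the strict ancestors of that piece. This is
(\ref{pieces}).
\end{proof}

\subsection{The upper bound}

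\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for $2\le\ell\le n$,
\[
\Phi_3(n,\ell)\ \le\ C\,n\,2^{\sqrt{2\log\ell}}\sqrt{\log\ell}.
\]
\end{theorem}

\begin{proof}
Let $\rho(s)$ be the supremum of $M(D(X)\cap Q)/|X|$ over all boxes $Q$ and
all labelled trees with at most $s$ nodes. By Proposition \ref{planar},
$\rho(2)\le3$. We first show that, if $X$ has height at most $\ell$ and
$m\ge1$,
\begin{equation}\label{step}
\frac{M(D(X)\cap Q)}{|X|}\le2\Bigl(1+\frac1m\Bigr)\rho(2m)+\frac{20\,\ell}{m}.
\end{equation}
This is clear when $|X|\le2m$. Otherwise Proposition \ref{split} writes
$D(X)\cap Q$ as the union of at most $2|X|/m$ sets
$(D(X_i)\cap Q)\setminus U_i$. A maximal point of the union is maximal in one
of these sets. By Proposition \ref{atmostdouble}, the $i$-th set has at most
$2\rho(2m)|X_i|+10\ell$ maximal points. Summing over $i$ gives (\ref{step}).

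Fix $t\ge1$. Put $B_j=\max(2,\lceil2^j/t\rceil)$, $m_0=1$ and
$m_{j+1}=B_jm_j$, so that $m_j\ge2^j$. The height of a tree is less than its
number of nodes. Hence (\ref{step}) gives, for $\rho_j=\rho(2m_j)/2^j$,
\[
\rho_{j+1}\le(1+2^{-j})\,\rho_j+20\,B_j/2^j.
\]
Now $\prod_j(1+2^{-j})\le e^2$. Also $B_j\le2+2^j/t$, so that
$\sum_{j<t}B_j/2^j\le5$. We obtain
\[
\rho(2m_t)\le103\,e^2\,2^t,\qquad\text{while}\qquad
2\log m_t\ge t\,(t-1-2\log t),
\]
the second inequality coming from $B_j\ge2^j/t$.

Put $x=\sqrt{2\log\ell}$ and $t=\lceil x+\log x\rceil+3$. For large $x$ we
have $t\le2x$, hence $t-1-2\log t\ge x-\log x$ and
\[
2\log m_t\ge(x+\log x+3)(x-\log x)\ge x^2.
\]
Thus $m_t\ge\ell$, and $\rho(2\ell)=O(x2^x)$. As $\rho$ is non-decreasing, the
same bound holds for all $\ell\ge2$.

Finally, take $m=\ell$ in (\ref{step}). A hierarchy with at most $n$ classes
and height at most $\ell$ has at most $(4\rho(2\ell)+20)n$ maximal
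inadmissible points in any box. Proposition \ref{planar}, applied in a box
containing the labels, gives the bound on the front.
\end{proof}

\section{Any number of energies}\label{many}

Throughout this section $k\ge2$ is fixed and $r=\lfloor k/2\rfloor$. The
numbers of minimal and of maximal points are no longer comparable when
$k\ge4$, so another argument is needed. We bound the number of minimal points
of a formula of small depth. We then show that a hierarchy, however high, is
described by such a formula of nearly the same size.

\subsection{Formulas of small depth}

\begin{definition}
A \emph{formula of type} $(b_1,\dots,b_\delta)$, $\delta\ge1$, is a rooted
tree with all its leaves at depth $\delta$, in which the nodes of depth $j-1$
have between $1$ and $b_j$ sons. Each leaf carries a half-space
$\{p\in\Z^k:p_i\ge a\}$, whose \emph{threshold} $a$ is an integer. Each inner
node carries $\cap$ or $\cup$. Every node thus defines an up-set, and the
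formula defines that of its root.
\end{definition}

\begin{proposition}\label{shallow}
There is a constant $\gamma$, depending only on $k$, with the following
property. If an up-set $A\subset\Z^k$ is bounded below and is defined by a
formula of type $(b_1,\dots,b_\delta)$, then it has at most
$\gamma^{\delta}(b_1\cdots b_\delta)^r$ minimal points.
\end{proposition}

\begin{proof}
\emph{Distinct thresholds.} Take a large even integer $K$. Replace each
threshold $a$ by $Ka+\theta$, where $\theta$ is an even integer in $(0,K)$,
different for each leaf. The new formula defines a set $A'$ such that
\[
p\in A'\Rightarrow\lfloor p/K\rfloor\in A,\qquad
q\in A\Rightarrow Kq+(K-1)\one\in A'.
\]
In particular $A'$ is bounded below. If $q$ is minimal in $A$, there is a
minimal point $p$ of $A'$ below $Kq+(K-1)\one$, and it satisfies
$\lfloor p/K\rfloor=q$. So the number of minimal points has not decreased.
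After a translation, we may assume that the thresholds are distinct even
integers, strictly between $0$ and $2N$.

\smallskip
\emph{Corners.} The \emph{neighbours} of a point $p\in\{0,2,\dots,2N\}^k$ are
the points $p+\sigma$, with $\sigma\in\{-1,1\}^k$. Coordinate $i$ is
\emph{active} at $p$ for a node $G$ if there are two neighbours which differ
only in this coordinate, one inside the up-set $G$ and one outside. In that
case $p_i$ is the threshold of a leaf descending from $G$. The node $G$ is
\emph{rich} at $p$ if it has at least two active coordinates there.

A \emph{family} is a set of nodes none of which descends from another. A
coordinate is active at $p$ for at most one member of a family. Hence at most
$r$ members are rich at $p$. The point $p$ is a \emph{corner} of the family if
each coordinate is active for some member, or else has the value $0$ or $2N$.
At a minimal point of the up-set of the root, every coordinate is a threshold
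and is active for the root. So it suffices to count the corners of the family
formed by the root alone.

\smallskip
\emph{Claim.} Let $\mathcal K\cup\{G\}$ be a family, where
$G\notin\mathcal K$ is an inner node. One can send each corner $p$ of this
family to a pair $(J,p')$, where $J$ is a set of sons of $G$ and $p'$ is a
corner of $\mathcal K\cup J$, in such a way that:
\begin{itemize}
\item[i)] every member of $J$ is rich at $p'$;
\item[ii)] a coordinate active at $p$ for a member of $\mathcal K$ is active
for it at $p'$;
\item[iii)] each pair comes from at most $\beta=1+\sum_{j=0}^kk^j$ corners.
\end{itemize}

Taking complements and reversing all the axes exchanges unions and
intersections, and preserves the above notions. We may thus suppose that $G$
is an intersection. If $G$ has no active coordinate at $p$, send $p$ to
$(\emptyset,p)$. This accounts for the term 1 in $\beta$.

Otherwise, let $J$ be the set of sons having an active coordinate at $p$, so
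that $|J|\le k$. The pair $(J,p)$ has three properties:
\begin{itemize}
\item[a)] $p$ is a corner of $\mathcal K\cup J$;
\item[b)] every member of $J$ has an active coordinate at $p$;
\item[c)] every son of $G$ outside $J$ contains all the neighbours of $p$.
\end{itemize}
For a), a coordinate active for $G$ is active for one of its sons. For c), a
son outside $J$ contains all the neighbours or none, and $G$ contains at least
one.

Suppose that some $G'\in J$ has only one active coordinate $i$. Then $G'$
contains exactly the neighbours with $\sigma_i=1$. Put
$J'=J\setminus\{G'\}$. Increase $p_i$ by steps of 2, and stop at the first
point $p'$ where $i$ is active for a member of $\mathcal K\cup J'$, or where
$p'_i=2N$. Before $p'$, starting point included, $i$ is inactive for all these
members. So for each of them, and for each choice of the other signs,
membership is the same at all the levels $p_i-1,p_i+1,\dots,p'_i-1$. Their
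active coordinates therefore remain active at $p'$. This gives a) and b) for
$(J',p')$. Property c) also holds, because each neighbour of $p'$ lies above a
neighbour of $p$ with $\sigma_i=1$.

This move can be undone from the knowledge of $(J',p')$ and $i$. Indeed, the
intersection of the sons outside $J'$ is an up-set which contains $p+\one$ and
not $p+\one-2e_i$. Since $p$ and $p'$ agree outside coordinate $i$, this
determines $p_i$. Then $G'$ is the son to which the threshold $p_i$ belongs.
Hence a pair has at most $k$ predecessors.

Repeat the move as long as possible. After at most $k$ moves all the remaining
sons are rich. The final pair satisfies i), ii) and iii), which proves the
claim.

\smallskip
\emph{Counting.} Let $\kappa_j$ be the largest number of corners of a family
of at most $r$ nodes of depth $j$. Take such a family at depth $j-1$, and
apply the claim to each of its members in turn. By ii), the sons already made
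rich remain rich. We end with a corner of a family of sons which are all rich,
hence at most $r$ in number. There are at most $(rb_j+1)^r$ such families. The
final family determines the intermediate ones, so each final pair comes from
at most $\beta^r$ corners. Thus
\[
\kappa_{j-1}\le\beta^r(r+1)^r\,b_j^r\,\kappa_j.
\]
At a corner of a family of at most $r$ leaves, each coordinate has at most
$r+2$ possible values. So $\kappa_\delta\le(r+2)^k$, and the bound on
$\kappa_0$ follows.
\end{proof}

\subsection{Flattening a hierarchy}

For integers $B\ge2$ and $j\ge0$, let $T_j$ be the type made of $j$ copies of
the pair $(2B+1,2)$, followed by the pair $(2B,k)$.

\begin{proposition}\label{flatten}
The following sets are defined by formulas of type $T_j$:
\begin{enumerate}
\item the set $A(X)$, for every labelled tree with at most $2B^j$ nodes;
\item every non-empty union of at most $2B^{j+1}$ orthants.
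\end{enumerate}
\end{proposition}

\begin{proof}
For $j=0$, both sets are unions of at most $2B$ orthants, and an orthant is an
intersection of $k$ half-spaces. Assume both statements for $j$.

If $|X|\le2B^{j+1}$, apply Proposition \ref{split} with $m=B^j$. Then
(\ref{pieces}) is an intersection of at most $2B+1$ unions of at most two
sets, an empty $U_i$ being omitted. Each of these sets has a formula of type
$T_j$. This proves statement 1 for $j+1$.

A union of at most $2B^{j+2}$ orthants is a union of at most $B$ groups of at
most $2B^{j+1}$ orthants. Insert a node with one son above each group. This
proves statement 2 for $j+1$.
\end{proof}

\begin{theorem}\label{general}
For every $k\ge2$ there are positive constants $c_k,C_k,\ell_k$ such that, for
$\ell_k\le\ell\le n$,
\[
c_k\,n^{\lfloor k/2\rfloor}\ \le\ \Phi_k(n,\ell)\ \le\
n^{\lfloor k/2\rfloor}\,2^{C_k\sqrt{\log\ell}}.
\]
If $k$ is odd, then in the same range
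\[
\Phi_k(n,\ell)\ \ge\ c_k\,n^{\lfloor k/2\rfloor}\,
\frac{2^{\sqrt{2\log\ell}}}{\sqrt{\log\ell}}.
\]
\end{theorem}

\begin{proof}
Put $j=\lceil\sqrt{\log\ell}\,\rceil$ and $B=\lceil\ell^{1/j}\rceil$. Then
$2\le B\le2^j$ and $\ell\le B^j\le2^j\ell$. Apply Proposition \ref{split} to
the hierarchy, with $m=\ell$. There are at most $2n/\ell$ pieces, each with at
most $2B^j$ nodes and at most $\ell$ strict ancestors. By (\ref{pieces}) and
Proposition \ref{flatten}, the admissible set has a formula whose type is
$(\lfloor2n/\ell\rfloor,2)$ followed by $T_j$. Its depth is $2j+4$, and the
product of the entries of its type is at most
\[
\frac{4n}{\ell}\,(5B)^j\,2Bk\ \le\ 8k\,20^j\,n.
\]
Proposition \ref{shallow} gives the upper bound.

For the lower bounds, consider first two energies. Take a root of label
$(a,a)$ with sons $S_1,\dots,S_a$. Give $S_i$ the label $(i,0)$, and two leaf
sons of label $(0,a+1-i)$. The cut which keeps $S_1,\dots,S_i$ and splits the
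other sons has vector $(i,a-i)$. A cut of first coordinate $i<a$ must split
$S_{i+1}$, so its second coordinate is at least $a-i$. The front thus has
$a+1$ points, for $3a+1$ classes and height 2.

The cases $k=2$ and $k=3$ are now settled, so let $r\ge2$. Divide the $k$
coordinates into $r$ blocks of size 2, the last one having size 3 if $k$ is
odd. Put $n'=\lfloor(n-1)/r\rfloor$. On each block of size 2, use the largest
of the above examples with at most $n'$ classes. On the block of size 3, use
Theorem \ref{lower} with $n'$ and $\ell'=\min(\ell-1,n')$. For large $\ell$ we
have $\ell'\ge\ell/(2r)$, hence
$\sqrt{2\log\ell'}\ge\sqrt{2\log\ell}-O_k(1)$.

Complete all labels by zeros outside their blocks. Place the $r$ hierarchies
under a new root, labelled by the supremum of all labels. By (\ref{rec}), the
admissible set is the Cartesian product of the $r$ admissible sets. The front
is therefore the product of the $r$ fronts, which gives both lower bounds.
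\end{proof}

\section{Energies given by colour variances}\label{variance}

When all the energies increase from a class to its father, the finest cut is
best in every coordinate and the front is a single point. Large fronts
therefore need energies which do not have this monotonicity. The variance is a
familiar one, and it is enough to produce all the above examples. The leaves
must then be regions of an initial over-segmentation, since single pixels have
variance zero.

\begin{proposition}\label{signal}
Let $(H,\omega)$ be a hierarchy with $n$ classes and $k$ energies composed by
supremum. There are a finite one-dimensional signal with $k$ real channels,
and a hierarchy of intervals with at most $2n$ classes and the same height as
$H$, with the following property. If the $i$-th energy of an interval is the
variance of channel $i$ on it, then the front has the same size as that of
$(H,\omega)$.
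\end{proposition}

\begin{proof}
By a strictly increasing change of scale, suppose that all values of $\omega$
lie in $(1,2)$. We build for each class $S$, from the leaves upwards, a signal
whose channel $i$ has mean $0$ and variance $\omega_i(S)$. A leaf receives two
pixels, of values $\pm\sqrt{\omega_i(S)}$.

For an inner class, concatenate the signals of its sons. Channel $i$ of the
result has mean $0$ and variance $\sigma_i^2<2$. Append a constant signal of
the same length, of value $y_i$ in channel $i$, and make it a new leaf son of
$S$. The variance becomes $\sigma_i^2/2+y_i^2/4$. Since
$\sigma_i^2/2<1<\omega_i(S)$, we can choose $y_i$ to make it equal to
$\omega_i(S)$. Then subtract the mean, which changes no variance.

The new leaves have energy $0$. So the cuts of the two hierarchies correspond
one to one, with the same vectors.
\end{proof}

The length of this signal may be exponential in the height. All our bounds are
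in terms of the number of classes, and not of the number of pixels.

\section{Conclusion}

For one or two energies composed by supremum, a list of at most $n$ cuts
contains a best cut for every choice of positive weights. For three, the
worst-case length of such a list is $n\,2^{\sqrt{2\log n}+O(\log\log n)}$.
Hence no extension of climbing to three such channels can always keep a list
of linear length, although a list of length $n^{1+o(1)}$ always suffices.

Two questions remain. Theorems \ref{lower} and \ref{upper} differ by a factor
of order $\log\ell$. For even $k\ge4$, we do not know whether
$\Phi_k(n,n)/n^{k/2}$ is bounded.

\end{document}
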